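# The cross-fit AIPW estimator at the edge of feasibility: blow-up of the logistic MLE, stable limits and freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of covariates is proportional to the sample size, the cross-fit augmented inverse probability weighting (AIPW) estimator is known to be asymptotically normal at every fixed aspect ratio for which its nuisance estimators exist. We ask how close to the boundary of this feasible region it keeps working. Let $\delta$ be the distance from the aspect ratio of a fold to the threshold at which the logistic maximum likelihood estimator (MLE) ceases to exist. We first show that the norm of the MLE diverges as an explicit constant times $\log\log(1/\delta)/\{\delta\log(1/\delta)\}$, and that this law holds down to $\delta=n^{-1/2}$, up to logarithms. We then derive the phase diagram of the AIPW. It is governed by one number $\alpha$, the ratio of $\delta$ to an explicit scale of order $(\log n)^{-1/2+o(1)}$. For $\alpha>2$ the estimator is consistent and asymptotically normal. For $0<\alpha<2$ it diverges and has an $\alpha$-stable limit, although every nuisance estimator exists and both models are correct. Normalizing the weights restores consistency for $1<\alpha<2$, and gives a Poisson–Dirichlet limit for $\alpha<1$. Cross-fit correlations vanish in all phases, and a single explicit standard error gives valid intervals throughout.

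## 1. Introduction

The AIPW estimator with cross-fitting [8] is a standard tool for estimating the average treatment effect (ATE) from observational data. Jiang, Mukherjee, Sen and Sur [13] analyzed it in a setting where the number of covariates $p$ is comparable to the sample size $n$ and nothing is sparse. They split the data into three folds. One fold fits a logistic propensity score by maximum likelihood, another fits linear outcome regressions, and the third evaluates the estimator. They call a configuration *feasible* if these fits exist with high probability. For every fixed feasible configuration they prove a central limit theorem (CLT), with an inflated variance and non-negligible covariances between the permutations of the folds.

Feasibility is easy to check in practice, since the fits either exist or do not. It is therefore tempting to treat it as a certificate for the Gaussian approximation. However, the CLT is pointwise in the aspect ratio, and gives no indication of the margin that a given sample size requires. This leads to our question.

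> How far inside the feasible region must a problem lie for the cross-fit AIPW to work, and what replaces the CLT when it lies closer to the boundary?

Let $\delta$ be the distance to the boundary. The MLE still exists when $\delta$ is almost as small as $n^{-1/2}$, but the AIPW breaks down on the much larger scale

$$\delta_n^{\rm c}=\sqrt2\,c_\gamma\,\frac{\log\log\log n}{\sqrt{\log n}\;\log\log n},\tag{1.1}$$

where $c_\gamma$ is an explicit function of the propensity signal strength. The table gives the size of the error, up to factors $n^{o(1)}$, and the limit law when $\delta/\delta_n^{\rm c}\to\alpha$. The normalized AIPW rescales the weights to a fixed total in each treatment arm.

| | AIPW | Normalized AIPW |
|---|---|---|
| $\alpha>2$ | $n^{2/\alpha^2-1/2}$, Gaussian | $n^{1/\alpha^2-1/2}$, Gaussian |
| $1<\alpha<2$ | $n^{2/\alpha-1}$, $\alpha$-stable | $n^{-(1-1/\alpha)^2}$, $\alpha$-stable |
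| $0<\alpha<1$ | $n^{2/\alpha-1}$, $\alpha$-stable | order one, Poisson–Dirichlet mixture |

### 1.1 Our contributions

1. We find the exact rate, including its constant, at which the logistic MLE diverges at its existence threshold. We also show that the Sur–Candès equations [21] describe its length and direction uniformly down to $\delta=n^{-1/2}$, up to logarithms. To our knowledge, neither statement was known, even under the global null.

2. We prove the phase diagram above, including the limit laws at $\alpha=1$ and $\alpha=2$. The stable index is exactly the distance to the boundary in the units (1.1). As a consequence, the AIPW is asymptotically normal whenever it is consistent.

3. We show that the six estimators averaged in cross-fitting become asymptotically independent, including pairs evaluated on the same fold. Averaging them reduces the error when $\alpha>1$ and increases it for the unnormalized AIPW when $\alpha<1$.

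4. We give a standard error that yields asymptotically exact intervals in every phase, without knowledge of $\alpha$ or of the signal strength.

**Organization.** Section 2 describes the model and earlier work, and Section 3 states the results. Section 4 outlines the proofs and Section 5 lists open questions. The appendices contain the full proofs.

### 1.2 Notation

We write $\sigma(u)=1/(1+e^{-u})$, $\varphi$ for the standard normal density, and $x_\pm=\max(\pm x,0)$. The Euclidean and operator norms are $\|\cdot\|$. The relation $a\sim b$ means $a/b\to1$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that this holds in both directions. Constants $c,C>0$ depend only on the fixed model parameters.

## 2. Setup

We observe $n=3m$ i.i.d. triples with

$$x_i\sim N(0,I_p),\qquad \mathbb P(A_i=1\mid x_i)=\sigma(x_i^\top\beta),\qquad Y_i=\mu_{A_i}(x_i)+\nu_{A_i}\varepsilon_i .$$

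Here $\|\beta\|=\gamma>0$ and $\nu_0,\nu_1>0$ are fixed, and the $\varepsilon_i$ are standard normal and independent of everything else. The functions $\mu_0,\mu_1$ are affine, with $\|\nabla\mu_1-\nabla\mu_0\|=O(1)$. The ATE is $\Delta=\mu_1(0)-\mu_0(0)$. This is the model of [13] with rescaled covariates. The fits below are equivariant under invertible linear maps, so the results extend to any nonsingular covariance $\Sigma$, with $\gamma^2=\beta^\top\Sigma\beta$.

Split the sample into folds $S_1,S_2,S_3$ of size $m$, and put $\kappa=p/m$. We call $S_{c,k}=\{i\in S_c:A_i=k\}$ a *cell*, and write $\xi_i=(2A_i-1)x_i$. For a permutation $\pi=(a,b,c)$ of $(1,2,3)$, the estimator is built as follows.

1. On $S_a$, compute the logistic MLE $\hat\beta_a$. It minimizes $\sum_{i\in S_a}\ell(\xi_i^\top\beta')$ over $\beta'$, where $\ell(u)=\log(1+e^{-u})$.
2. On $S_{b,k}$, fit $\hat\mu_{b,k}$ by least squares with an intercept, for $k=0,1$.
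3. On $S_c$, form the inverse propensity weights $w_i^a=1+e^{-\xi_i^\top\hat\beta_a}$ and

$$\hat\Delta_\pi=\frac1m\sum_{i\in S_c}\Big\{\hat\mu_{b,1}(x_i)-\hat\mu_{b,0}(x_i)+(2A_i-1)\,w_i^a\,\big(Y_i-\hat\mu_{b,A_i}(x_i)\big)\Big\}.$$

The cross-fit AIPW $\hat\Delta_{cf}$ is the average of the six $\hat\Delta_\pi$. The normalized estimators $\tilde\Delta_\pi$ and $\tilde\Delta_{cf}$ use the weights $\tilde w_i^a=mw_i^a/\sum_{j\in S_{c,A_i}}w_j^a$ instead.

To describe the feasible region, let $V$ have density $2\sigma(\gamma v)\varphi(v)$ and let $g\sim N(0,1)$ be independent of $V$. Set

$$X_t=-(tV+g),\qquad F(t)=\mathbb E(X_t)_+^2,\qquad h=\min_tF(t).$$

For fixed $\kappa$, the MLE exists with high probability if $\kappa<h$, and fails to exist if $\kappa>h$ [4]. The function $F$ is coercive, with $F''(t)=2\mathbb E[V^2;X_t>0]>0$ and $F'(0)<0$. Hence it has a unique minimizer $t_\gamma>0$, and $h<F(0)=1/2$. Least squares requires only $\kappa<1/2$ [13], so the boundary of the feasible region is $\kappa=h$. Define

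$$\delta=h-\kappa,\qquad \omega=(1+t_\gamma^2)^{1/2},\qquad \chi=\mathbb E(X_{t_\gamma})_+,\qquad c_\gamma=\omega\chi/2 .$$

Throughout, we assume that as $m\to\infty$,

$$\delta\to0,\qquad \delta\ge m^{-1/2}(\log m)^6.\tag{2.1}$$

If the MLE does not exist on $S_a$, we set $\hat\beta_a=\sum_{i\in S_a}\xi_i$. This event will have vanishing probability.

### 2.1 Background

**ATE estimation in proportional asymptotics.** Besides [13], this regime has been studied for comparing standard estimators [24], for constructing debiased ones [5, 7], and for tuning nuisance estimates [19]. These works keep the limiting aspect ratio fixed and do not examine the approach to the boundary.

**The logistic MLE.** For fixed $\kappa<h$, a system of three equations describes the MLE [21]; see [22] for the null case. Koriyama and Bellec [15] proved that the system is solvable exactly when $\kappa<h$. Their argument bounds the solution, but does not determine its rate of divergence. The finite-sample guarantees of [6] are optimal up to constants, and apply when $\kappa$ is a constant factor below the threshold. In statistical physics, logarithmic corrections near separability have been reported for the perceptron with a piecewise linear cost [11].

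**Heavy-tailed weights.** Slow rates and stable limits for weighting estimators are familiar when the *true* propensity score has a heavy tail at zero [10, 14, 18]. In our model the true inverse propensity has all moments, and the heavy tails are created by estimation alone.

The thresholds $\alpha=1$ and $\alpha=2$ for sums of independent exponentials are those of the random energy model [1, 3, 9]. The same mechanism underlies weight collapse in importance sampling [2], and has recently been used in another learning problem [17]. We borrow this picture. Our task is to locate the thresholds in terms of $p/n$, and to handle the dependence created by least squares and cross-fitting.

## 3. Main Results

We begin with the propensity fit. Let $\hat s=\hat\beta_a^\top\beta/\gamma$, and let $\hat r$ be the norm of the part of $\hat\beta_a$ orthogonal to $\beta$. With $H(q)=-q\log q-(1-q)\log(1-q)$, define for $s\in\mathbb R$ and $r\ge0$

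$$\Psi(s,r)=\sup_q\Big\{\mathbb E\big[H(q)-q(sV+rg)\big]-r\sqrt{\kappa\,\mathbb Eq^2}\Big\}.\tag{3.1}$$

The supremum is over $[0,1]$-valued functions of $(V,g)$. The function $\Psi$ is convex, and its first-order conditions are the Sur–Candès equations (see (A.4)).

**Theorem 3.1.** *Assume (2.1). For large $m$, $\Psi$ has a unique minimizer $(s_*,r_*)$. It satisfies $s_*/r_*\to t_\gamma$ and*

$$R_*:=(s_*^2+r_*^2)^{1/2}\sim c_\gamma\,\frac{\log\log(1/\delta)}{\delta\log(1/\delta)}.\tag{3.2}$$

*With probability tending to one, the MLE exists and*

$$|\hat s-s_*|+|\hat r-r_*|\le CR_*\frac{(\log m)^2}{(\delta\sqrt m)^{1/2}}=o(R_*).$$

Thus the length of the MLE diverges, while its angle with $\beta$ has a nondegenerate limit. The theorem and its proof remain valid for $\gamma=0$, with $c_0=(8\pi)^{-1/2}$.

We next describe the AIPW given the covariates and treatments. Put

$$v_\pi^2=\frac1{m^2(1-2\kappa)}\sum_{i\in S_c}\nu_{A_i}^2(w_i^a)^2,\qquad v_{cf}^2=\frac1{36}\sum_\pi v_\pi^2 .$$

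**Theorem 3.2.** *Assume (2.1). Given all $(x_i,A_i)$, the vector $((\hat\Delta_\pi-\Delta)/v_\pi)_\pi$ is Gaussian. Its mean and covariance converge in probability to $0$ and $I_6$. In particular,*

$$(\hat\Delta_{cf}-\Delta)/v_{cf}\xrightarrow{d}N(0,1).$$

*The same statements hold for the normalized estimators, with $\tilde w$ in place of $w$.*

The residual variances from least squares estimate $\nu_0^2$ and $\nu_1^2$ consistently. Theorem 3.2 therefore gives asymptotically exact confidence intervals. It also shows that the cross-fit covariances identified in [13] are of lower order than the variances near the boundary.

The unconditional behavior is determined by the random scale $v_\pi$. Let $W=\exp(-s_*V-r_*g)$, and define $B_0,B_1,B_2$ by

$$\tfrac m2\,\mathbb P(W>B_0)=1,\qquad \tfrac m2\,\mathbb E\min\{(W/B_j)^j,1\}=1\quad(j=1,2).$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $Z_l$ be independent standard normals. For $\alpha<2$, the series $\mathcal S_\alpha=\sum_l\Gamma_l^{-1/\alpha}Z_l$ is symmetric $\alpha$-stable [16]. Let $\mathcal S_2$ be standard normal.

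**Theorem 3.3.** *Assume (2.1) and $\delta/\delta_n^{\rm c}\to\alpha\in[0,\infty]$.*

*(i) We have*

$$\frac{\log|\hat\Delta_{cf}-\Delta|}{\log n}\xrightarrow{p}\begin{cases}2/\alpha^2-1/2,&\alpha\ge2,\\ 2/\alpha-1,&\alpha\le2.\end{cases}$$

*(ii) Suppose $\alpha>0$ and put $\bar\alpha=\min(\alpha,2)$. Let $B=B_2$ if $\alpha\ge2$ and $B=B_0$ otherwise, and set*

$$\tau_n=\frac{(\nu_0^{\bar\alpha}+\nu_1^{\bar\alpha})^{1/\bar\alpha}\,B}{m\sqrt{1-2h}} .$$

*The six variables $(\hat\Delta_\pi-\Delta)/\tau_n$ converge jointly to independent copies of $\mathcal S_{\bar\alpha}$. Consequently,*

$$(\hat\Delta_{cf}-\Delta)/\tau_n\xrightarrow{d}6^{1/\bar\alpha-1}\,\mathcal S_{\bar\alpha}.$$

*(iii) If $\alpha>2$, then $n\tau_n^2/6\sim(\nu_0^2+\nu_1^2)\,\mathbb EW^2/\{4(1-2h)\}$.*

The expression in (iii) corresponds to a single term in the variance formula of [13], the one containing the second moment of the weights. For $\alpha<1$ the factor $6^{1/\bar\alpha-1}$ exceeds one, so the cross-fit average is worse than each estimator being averaged.

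Applying the theorem along subsequences gives the following.

**Corollary 3.4.** *Assume (2.1). If $\hat\Delta_{cf}$ is consistent, then $\liminf\delta/\delta_n^{\rm c}\ge2$, and $\hat\Delta_{cf}$ is asymptotically normal under a deterministic scaling.*

Normalizing the weights halves the width of the region of inconsistency.

**Theorem 3.5.** *Assume (2.1) and $\delta/\delta_n^{\rm c}\to\alpha\in(0,\infty]$.*

*(i) We have*

$$\frac{\log|\tilde\Delta_{cf}-\Delta|}{\log n}\xrightarrow{p}\begin{cases}1/\alpha^2-1/2,&\alpha\ge2,\\ -(1-1/\alpha)^2,&1\le\alpha\le2,\\ 0,&\alpha\le1.\end{cases}$$

*(ii) If $\alpha\ge1$, Theorem 3.3(ii) holds for the normalized estimators, with $\tau_n$ replaced by $m\tau_n/B_1$.*

*(iii) If $\alpha<1$, the six variables $\tilde\Delta_\pi-\Delta$ converge jointly to independent copies of*

$$\frac{\nu_1\mathcal M_1-\nu_0\mathcal M_0}{\sqrt{1-2h}},$$

*where $\mathcal M_0,\mathcal M_1$ are independent copies of $\sum_l\Gamma_l^{-1/\alpha}Z_l\big/\sum_l\Gamma_l^{-1/\alpha}$.*

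In (iii), the normalized weights follow the Poisson–Dirichlet law with parameters $(\alpha,0)$. A bounded number of units then carries almost all of the weight, however large the sample is.

*Remark.* The proofs use $\alpha$ only through the relation $\sqrt{2\log m}/R_*\to\alpha$. Iterated logarithms converge slowly, so this ratio is the natural index at a given sample size. For $n=10{,}000$, the sample size in the experiments of [13], it equals $2$ when the fitted log-odds have standard deviation $R_*\approx2.0$.

## 4. Proof Outline

**A scalar problem with a moving cap.** The convex Gaussian min-max theorem [12, 23] reduces the MLE to the minimization of $\Psi$. Near the threshold, the rescaled optimizer in (3.1) is close to $\min\{(X_t)_+,\Lambda\}$ for a large cap $\Lambda$. One stationarity equation balances the second moment lost to the cap against a smoothing term $2\chi\log\Lambda/r$. This forces $\Lambda^2\sim2\omega^2\log r$. A second equation identifies $\delta$ with the squared overshoot $\mathbb E(X_t-\Lambda)_+^2$, and (3.2) follows.

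We then show that, in suitably rescaled coordinates, the curvature of $\Psi$ degenerates only logarithmically. Converting curvature into a quantitative Gaussian comparison follows the strategy of [20].

**Orthogonality of the weights.** As in [13], the estimator is linear in the noise given the design. Weight vectors computed from two different folds are asymptotically orthogonal. By exchangeability of the folds, a weight vector is then nearly orthogonal to every vector not computed from its own training fold. A random rotation of each fold removes the remaining cross terms.

**Decoupling the extremes.** Each fold is used both to fit weights and to evaluate them. We rotate each fold about its own MLE, which preserves the law of the data and the three fitted vectors. This couples the large weights with independent ones, to which the random energy model applies.

## 5. Discussions and Open Questions

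(i) *Winsorizing.* If the weights are capped at a constant, then (C.1) and Step 1 of the proof of Lemma C.1 show that the error is $O_p(n^{-1/2})$ throughout (2.1). Near the boundary, winsorizing therefore changes the rate of convergence. This relies on the outcome model being correct.

(ii) *The innermost window.* We do not treat $\delta<m^{-1/2}(\log m)^6$. At $\delta\asymp m^{-1/2}$ we expect the length of the MLE to be random to leading order.

(iii) *Ridge penalties.* A fixed penalty keeps the fitted coefficients bounded. We expect a similar phase diagram for $\kappa>h$ when the penalty tends to zero, but have not proved it.

(iv) *Other distributions.* Our proofs use Gaussian covariates and Gaussian noise. The weights probe the extreme tails of projections of the covariates, so the constants in the phase diagram need not be universal.

## Appendix A. Proof of Theorem 3.1

### A.1 Preliminaries

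Since $1-\sigma(-u)=\sigma(u)$, the vector $\xi_i$ is independent of $A_i\sim\mathrm{Ber}(1/2)$. Its density is $2\sigma(\xi^\top\beta)$ times the standard Gaussian density. This symmetry is also used in [13, 24]. Take $\beta$ along the first axis. Then $\xi_i=(V_i,G_i)$, where $V_i$ is distributed as $V$ and $G_i\sim N(0,I_{p-1})$ is independent of it.

**Lemma A.1.** *Let $e$ be a unit vector, and let $\eta=-\xi^\top e$ have density $p_\eta$ and tail $Q(x)=\mathbb P(\eta>x)$. The following hold uniformly in $e$.*

*(i) $e^{-\gamma|x|}\varphi(x)\le p_\eta(x)\le2\varphi(x)$.*

*(ii) The hazard rate $p_\eta/Q$ is at most $x_++C$, and equals $x+O(1)$ as $x\to\infty$.*

*(iii) As $x\to\infty$, $\log Q(x)=-x^2/2+O(x)$. Given $\eta>x$, the variable $x(\eta-x)$ converges to a standard exponential, with all moments.*

*Proof.* We have $p_\eta(x)=2\varphi(x)\,\mathbb E\sigma(Z-x\beta^\top e)$ for a centered Gaussian $Z$. The expectation is at most one and equals $1/2$ at $x=0$. Its logarithm is $\gamma$-Lipschitz, because $0<\sigma'\le\sigma$. This gives (i), and also

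$$p_\eta(x+v)/p_\eta(x)=\exp\{-xv-v^2/2+O(\gamma v)\},\qquad v\ge0.$$

Integrating over $v$ gives (ii) and (iii). ∎

Put $\zeta=s-t_\gamma r$, and define

$$r_0=\frac{\chi\log\log(1/\delta)}{2\delta\log(1/\delta)},\qquad \mathcal B=\Big\{(s,r):\ \frac{r_0}2\le r\le2r_0,\ \ |\zeta|\le\frac{\sqrt{r_0}}{\log r_0}\Big\}.$$

**Lemma A.2.** *As $\delta\to0$, $\Psi$ has a unique minimizer, with $r_*\sim r_0$ and $|\zeta_*|\le r_0^{2/5}$. On $\mathcal B$,*

$$\Psi(s,r)-\Psi(s_*,r_*)\ge\frac{c\,\mathcal N(s,r)^2}{\log^3r_0},\qquad \mathcal N(s,r)^2=\frac{(r-r_*)^2}{r_0^2}+\frac{(\zeta-\zeta_*)^2}{r_0}.\tag{A.1}$$

We first deduce the theorem, and then prove the lemma.

### A.2 Proof of Theorem 3.1, given Lemma A.2

The claims about $(s_*,r_*)$ follow from the lemma. For the rest we use the following result [23, Theorem 3]. Let $\mathcal C,\mathcal Q$ be compact, let $\psi$ be continuous, and let $G,g,g'$ have independent standard normal entries. Put

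$$\mathsf P=\min_{v\in\mathcal C}\max_{q\in\mathcal Q}\{q^\top Gv+\psi(v,q)\},\qquad \mathsf A=\min_{v\in\mathcal C}\max_{q\in\mathcal Q}\{\|v\|g^\top q+\|q\|g'^\top v+\psi(v,q)\}.$$

Then $\mathbb P(\mathsf P<z)\le2\mathbb P(\mathsf A\le z)$ for all $z$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathsf P>z)\le2\mathbb P(\mathsf A\ge z)$. We may include a further minimization variable $s$ that does not multiply $G$: apply the result to $(\epsilon s,v)$ and let $\epsilon\to0$.

Since $\ell(u)=\max_{q\in[0,1]}\{H(q)-qu\}$, the average loss on a fold is

$$\mathcal L(s,v)=\max_{q\in[0,1]^m}\frac1m\sum_i\{H(q_i)-q_i(sV_i+G_i^\top v)\}.$$

Condition on the $V_i$. In the auxiliary problem $\mathsf A$, one direction of $v$ is optimal for every $q$. The value at $(s,\|v\|=r)$ is therefore $\Psi_m(s,r)$, defined as in (3.1) with the empirical law of the $(V_i,g_i)$ and with $\kappa_m=\|g'\|^2/m$. The function $\Psi_m$ is convex.

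Replacing $\kappa_m$ by $\kappa$ changes $\Psi_m$ by at most $r|\sqrt{\kappa_m}-\sqrt\kappa|=O_p(r/\sqrt m)$. By (A.3) below, $\Psi$ is a supremum of expectations of $r$-Lipschitz functions of $X_t$, where $t=s/r$. Replacing the population law by the empirical law thus costs at most $r$ times the $L^1$ distance between the two distribution functions of $X_t$.

Half-planes form a VC class, so these distribution functions differ by $O_p(m^{-1/2})$ uniformly. With probability tending to one, all sample values lie in $[-C\sqrt{\log m},C\sqrt{\log m}]$, and the population tails outside this interval contribute at most $1/m$. Hence

$$\sup_{\mathcal B}|\Psi_m-\Psi|=O_p\big(r_0\sqrt{\log m/m}\big).$$

Let $\rho=(\log m)^2/(\delta\sqrt m)^{1/2}$. By (2.1), $\rho\le1/\log m$ and $r_0\le1/\delta\le\sqrt m$, so $\{\mathcal N\le\rho\}\subset\mathcal B$. The lower bound in (A.1) on $\{\mathcal N=\rho\}$ is

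$$\epsilon_m:=\frac{c\rho^2}{\log^3r_0}\gtrsim\frac{\log m}{\delta\sqrt m}\gg r_0\sqrt{\frac{\log m}m}.$$

Write $\Psi_*=\Psi(s_*,r_*)$. With probability tending to one, $\Psi_m(s_*,r_*)\le\Psi_*+\epsilon_m/5$, and $\Psi_m\ge\Psi_*+4\epsilon_m/5$ on $\{\mathcal N=\rho\}$. By convexity, the second bound extends to $\{\mathcal N\ge\rho\}$.

Let $\mathcal C$ be the closed ball of radius $2R_*$, and let $\mathcal O=\{(s,v):\mathcal N(s,\|v\|)<\rho\}$. The two comparison inequalities give, with probability tending to one,

$$\min_{\mathcal C}\mathcal L\le\Psi_*+2\epsilon_m/5,\qquad \min_{\mathcal C\setminus\mathcal O}\mathcal L\ge\Psi_*+3\epsilon_m/5 .$$

The minimizer over $\mathcal C$ therefore lies in $\mathcal O$, which is in the interior of $\mathcal C$. As $\mathcal L$ is strictly convex, this point is the MLE. The bound $\mathcal N(\hat s,\hat r)<\rho$ gives the stated error. ∎

### A.3 Proof of Lemma A.2

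All estimates are uniform over $\mathcal B$ as $\delta\to0$. Write $t=s/r$, $X=X_t$ and $X^\gamma=X_{t_\gamma}$. On $\mathcal B$,

$$\frac{\chi\log\log r}{2r\log r}\sim\frac{\delta r_0}r,\qquad (t-t_\gamma)^2=o(\delta),\qquad F(t)-\kappa=o(1/r).\tag{A.2}$$

**Step 1: derivatives.** We have $\sqrt{\kappa\mathbb Eq^2}=\inf_{\Lambda>0}\{\Lambda\mathbb Eq^2/2+\kappa/(2\Lambda)\}$. Hence

$$\Psi=\sup_{\Lambda>0}\mathcal K,\qquad \mathcal K=\mathbb E\max_{q\in[0,1]}\Big\{H(q)+rqX-\frac{r\Lambda q^2}2\Big\}-\frac{\kappa r}{2\Lambda}.\tag{A.3}$$

Let $q$ be the inner maximizer and put $y=\Lambda q\in(0,\Lambda)$. It solves

$$u:=\log\frac{\Lambda-y}y=r(y-X)=sV+r(g+y).$$

Define $D\in(0,1)$ by $D/(1-D)=ry(1-y/\Lambda)$. Implicit differentiation gives

$$dq=-\frac D{r\Lambda}\{V\,ds+(g+y)\,dr+rq\,d\Lambda\}.$$

In particular, $\partial_\Lambda y=q(1-D)>0$. Also $\partial_\Lambda\mathcal K=r(\kappa-\mathbb Ey^2)/(2\Lambda^2)$. So a root of $\mathbb Ey^2=\kappa$, which Step 2 provides, is the unique maximizer in $\Lambda$. At this root,

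$$\mathbb Ey^2=\kappa,\qquad \Lambda\,\partial_s\Psi=-\mathbb E[yV],\qquad \Lambda\,\partial_r\Psi=-\mathbb E[yg]-\kappa.\tag{A.4}$$

Setting both derivatives to zero gives the Sur–Candès system in the form of [15, equation (2)].

Let primes denote derivatives in a direction $(s',r')$, and put $\psi=s'V+r'(g+y)$. At the root,

$$\mathcal K''=\frac{\mathbb E[D\psi^2]}{r\Lambda},\qquad \partial_\Lambda\mathcal K'=\frac{\mathbb E[Dy\psi]}{\Lambda^2},\qquad \partial_\Lambda^2\mathcal K=-\frac{r\,\mathbb E[(1-D)y^2]}{\Lambda^3}.$$

The implicit function theorem then yields

$$r\Lambda\,\Psi''=\mathbb E[D\psi^2]+\frac{(\mathbb E[Dy\psi])^2}{\mathbb E[(1-D)y^2]}.\tag{A.5}$$

**Step 2: locating $\Lambda$.** Consider $\Lambda$ with $\omega^2\log r\le\Lambda^2\le4\omega^2\log r$. Put $y_0=\min(X_+,\Lambda)$ and $\epsilon_r=\log(r\Lambda)/r$. We claim that

$$|y-y_0|\le\epsilon_r.\tag{A.6}$$

If $1/r\le y\le\Lambda-1/r$, then $|y-X|=|u|/r\le\epsilon_r$, and clipping $X$ to $[0,\Lambda]$ only decreases this distance. If $y<1/r$, then $u>0$, so $X<y$ and $0\le y_0\le y$. The case $y>\Lambda-1/r$ is symmetric. This proves (A.6).

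By (A.6), $\mathbb Ey^2-\mathbb Ey_0^2=2\mathbb E[y_0(y-y_0)]+O(\epsilon_r^2)$. We split the expectation into three regions.

- On $X<2\epsilon_r$, the integrand is $O(\epsilon_r^2)$.
- On $X>\Lambda/2$, it is $O(\Lambda\epsilon_r)$, and this region has probability at most $r^{-1/9}$.
- On $2\epsilon_r\le X\le\Lambda/2$, we have $X/2\le y\le3X/2$. The integrand is therefore $Xu/r=X\{\log\Lambda-\log X+O(1)\}/r$.

Let $T(\Lambda)=\mathbb E(X_+^2-\Lambda^2)_+$, so that $\mathbb Ey_0^2=F(t)-T(\Lambda)$. With (A.2), we obtain

$$\mathbb Ey^2-\kappa=(2\chi+o(1))\frac{\log\Lambda}r-T(\Lambda).\tag{A.7}$$

Lemma A.1 applies to $X/\sqrt{1+t^2}$. Writing $P_\Lambda=\mathbb P(X>\Lambda)$, it gives

$$\log P_\Lambda\sim-\frac{\Lambda^2}{2\omega^2},\qquad T(\Lambda)\sim2\omega^2P_\Lambda,\qquad \mathbb E(X-\Lambda)_+^2\sim\frac{2\omega^4P_\Lambda}{\Lambda^2}.$$

At the two ends of the range of $\Lambda$, $T$ equals $r^{-1/2+o(1)}$ and $r^{-2+o(1)}$. Thus (A.7) changes sign, and the root lies in this range. From now on $\Lambda$ denotes the root. It satisfies $T(\Lambda)\sim2\chi\log\Lambda/r$, and hence

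$$\Lambda^2\sim2\omega^2\log r,\qquad P_\Lambda\asymp\frac{\log\Lambda}r,\qquad \mathbb E(X-\Lambda)_+^2\sim\frac{\chi\log\log r}{2r\log r}\sim\frac{\delta r_0}r.\tag{A.8}$$

**Step 3: the gradient.** Use the coordinates $(\zeta,r)$. By (A.4), the derivative in $r$ at fixed $\zeta$ is $(\mathbb E[yX^\gamma]-\kappa)/\Lambda$. Since $\mathbb Ey^2=\kappa$ and $\mathbb E(X^\gamma_+)^2=h$,

$$2\Lambda\,\partial_r\Psi\big|_\zeta=\delta-\mathbb E(X^\gamma_+-y)^2-2\mathbb E[yX^\gamma_-].$$

By (A.2) and (A.6), $X^\gamma_+-y$ differs from $(X-\Lambda)_+$ by $o(\sqrt\delta)$ in $L^2$.

For the last term, suppose first that $X<0$. Then $y\le\Lambda e^{-u}\le\Lambda e^{-r|X|}$. As $X$ has a bounded density, $\mathbb E[yX_-]\lesssim\Lambda/r^2$. Considering the two signs of $X$ and using (A.6), we also have

$$yX_-^\gamma\le yX_-+(|X-X^\gamma|+\epsilon_r)\,|X-X^\gamma|.$$

So $\mathbb E[yX^\gamma_-]=o(\delta)$, and (A.8) gives

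$$2\Lambda\,\partial_r\Psi\big|_\zeta=\delta\{1-r_0/r+o(1)\}.\tag{A.9}$$

Next, Hölder's inequality gives $\mathbb E[|V|(X-\Lambda)_+]\lesssim P_\Lambda^{3/4}$. Together with (A.6) and $F'(t)=-2\mathbb E[VX_+]$, this shows

$$\Lambda\,\partial_\zeta\Psi=-\mathbb E[yV]=\big\{\tfrac12F''(t_\gamma)+o(1)\big\}\frac\zeta r+O(r^{-2/3}).\tag{A.10}$$

By the signs in (A.9) and (A.10), any minimizer of $\Psi$ over $\mathcal B$ has $r\sim r_0$ and $|\zeta|\le r_0^{2/5}$. It is interior to $\mathcal B$, so by convexity it is a global minimizer.

**Step 4: curvature.** We need the bounds

$$\mathbb E[Du^2]\lesssim\log^2r,\qquad \mathbb E[DV^2]\ge c,\qquad \mathbb E[Dyu]\ge c,\tag{A.11}$$

$$\mathbb E[(1-D)y^2]\lesssim\frac{\log^2r}r,\qquad |\mathbb E[DyV]|\lesssim\frac{\log r}{\sqrt r}.\tag{A.12}$$

We have $D\le\min(1,r\Lambda e^{-|u|})$. Hence $Du^2\lesssim\log^2r$ and $D|u|\lesssim\log r$ pointwise. On $1\le X\le2$ we have $D\to1$, $y\ge1/2$ and $u\ge1$. Also, $u<0$ forces $X>y>\Lambda/2$, which has probability at most $r^{-1/9}$. These facts give (A.11).

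If $X\le\Lambda-1/\Lambda$, then $1-y/\Lambda\ge1/(2\Lambda^2)$ by (A.6), so $(1-D)y^2\le2\Lambda^2y/r$. On the complementary event, $(1-D)y^2\le\Lambda^2$. That event has probability $O(P_\Lambda)$ by Lemma A.1(ii). This proves the first bound in (A.12). The second follows from the first by the Cauchy–Schwarz inequality and (A.10).

Write $\psi=d_1u+d_2V$, where $d_1=r'/r$ and $d_2=s'-tr'$. Put $I^2=\mathbb E[D\psi^2]$ and $J=|\mathbb E[Dy\psi]|$. By (A.11) and (A.12),

$$|d_2|\lesssim I+|d_1|\log r,\qquad |d_1|\lesssim J+|d_2|\frac{\log r}{\sqrt r}.$$

Substitute the first inequality into the second, and then use (A.5) and (A.12). This gives

$$d_1^2+\frac{d_2^2}r\lesssim J^2+\frac{\log^2r}rI^2\lesssim\Lambda(\log^2r)\,\Psi''\lesssim(\log^3r)\,\Psi''.$$

Finally, $\zeta'=d_2+\zeta d_1$ and $\zeta^2\lesssim r$. Hence $\Psi''\gtrsim(r'^2/r_0^2+\zeta'^2/r_0)/\log^3r_0$ on $\mathcal B$. This proves (A.1) and uniqueness. ∎

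## Appendix B. Properties of the weights

From now on we condition on the $A_i$. We may assume that every cell has size $(1/2+o(1))m$. The MLEs depend only on the $\xi_i$, so they remain i.i.d.

Write $\hat\beta_a=(\hat s_a,\hat r_ae_a)$ with $\|e_a\|=1$. By rotation invariance, $e_1,e_2,e_3$ are independent and uniform, so their inner products are $O_p(m^{-1/2})$. Put $L=\log m$ and

$$\Phi(R)=\max_{0\le x\le\sqrt{2L}}(Rx-x^2/2),\qquad \theta^2=\frac{2t_\gamma^2+1}{2t_\gamma^2+2}<1 .$$

Directly from the definition, $\lambda^2\Phi(R)\le\Phi(\lambda R)\le\lambda\Phi(R)$ for $0\le\lambda\le1$. The next lemma is the free energy computation for the random energy model [9], adapted to our tails.

**Lemma B.1.** *Let $\eta_1,\dots,\eta_N$ be i.i.d. as in Lemma A.1, with $N\asymp m$, and let $R\to\infty$. Then*

$$\log\Big(m^{-1}\sum_ie^{R\eta_i}\Big)=(1+o_p(1))\,\Phi(R).$$

*Proof.* Let $x=\min(R,\sqrt{2L})$, so that $\Phi(R)=Rx-x^2/2\ge Rx/2$. We have $\sum_ie^{R\eta_i}\le(\sum_ie^{x\eta_i})^{R/x}$ and $\mathbb Ee^{x\eta}\le2e^{x^2/2}$. Markov's inequality gives

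$$\log\sum_ie^{R\eta_i}\le(R/x)\{L+x^2/2+O_p(1)\}=L+\Phi(R)+O_p(R/x).$$

For the lower bound, fix $\epsilon\in(0,1)$. The number of $\eta_i$ above $(1-\epsilon)x$ is binomial. By Lemma A.1, its mean is at least $me^{-x^2/2}e^{c_\epsilon x^2}$ for some $c_\epsilon>0$. Since $me^{-x^2/2}\ge1$, the count exceeds $me^{-x^2/2}$ with probability tending to one. The logarithm in the statement is then at least $\Phi(R)-\epsilon Rx\ge(1-2\epsilon)\Phi(R)$. ∎

Fix a cell $S_{c,k}$, and let $w^a,w^b$ be its two weight vectors. Apply Lemma B.1 conditionally on the MLEs, and use Theorem 3.1. This gives

$$\log\frac{\|w^a\|_1}m=(1+o_p(1))\Phi(R_*),\qquad \log\frac{\|w^a\|^2}m=(1+o_p(1))\Phi(2R_*).\tag{B.1}$$

Both right-hand sides diverge, so the additive constant $1$ in the weights is negligible in both norms.

**Lemma B.2.** *(i) $\langle w^a,w^b\rangle=o_p(\|w^a\|\|w^b\|)$.*

*(ii) If $z$ is a function of the folds $S_b$ and $S_c$, then $\langle w^a,z\rangle=o_p(\|w^a\|\|z\|)$. In particular, $\|w^a\|_1=o_p(\sqrt m\,\|w^a\|)$.*

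*Proof.* (i) After dropping the additive constant, the inner product is $\sum_i\exp\{-\xi_i^\top(\hat\beta_a+\hat\beta_b)\}$. By Theorem 3.1, $\|\hat\beta_a+\hat\beta_b\|=(2\theta+o_p(1))R_*$. Lemma B.1 and (B.1) bound the cosine by $\exp\{-(1-\theta-o_p(1))\Phi(2R_*)\}$.

(ii) Let $U=w^a/\|w^a\|$ and $U'=w^b/\|w^b\|$. Given $S_c$, these vectors are i.i.d. Put $\Xi=\mathbb E[UU^\top\mid S_c]$. By (i) and bounded convergence,

$$\mathbb E\|\Xi\|_F^2=\mathbb E\langle U,U'\rangle^2\to0.$$

For $\|z\|=1$, we have $\mathbb E[\langle U,z\rangle^2\mid S_b,S_c]=z^\top\Xi z\le\|\Xi\|_F$. The last claim follows by taking $z$ to be the vector of ones. ∎

## Appendix C. Proof of Theorem 3.2

Let $\mathbf D_{c,k}$ have rows $(1,\xi_i^\top)$ for $i\in S_{c,k}$, and put $M_{c,k}=\mathbf D_{c,k}(\mathbf D_{c,k}^\top\mathbf D_{c,k})^{-1}$. Let $\varepsilon_{c,k}$ be the noise vector of that cell. For $\pi=(a,b,c)$, let $w_{\pi,k}$ be the vector of raw or normalized weights on $S_{c,k}$.

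The least squares error is

$$\hat\mu_{b,k}(x)-\mu_k(x)=\nu_k\,(1,(2k-1)x^\top)\,M_{b,k}^\top\varepsilon_{b,k}.$$

Substituting into $\hat\Delta_\pi$ gives the decomposition used in [13]:

$$\hat\Delta_\pi-\Delta=\bar x_c^\top(\nabla\mu_1-\nabla\mu_0)+\frac1m\sum_{k=0}^1(2k-1)\nu_k\big\{\langle w_{\pi,k},\varepsilon_{c,k}\rangle-\langle w^\circ_{\pi,k},\varepsilon_{b,k}\rangle\big\}.\tag{C.1}$$

Here $\bar x_c$ is the covariate mean of $S_c$, and

$$w^\circ_{\pi,k}=M_{b,k}\Big\{\mathbf D_{c,k}^\top w_{\pi,k}-m\binom1{(2k-1)\bar x_c}\Big\}.$$

Each cell thus carries four coefficient vectors, which belong to four different permutations. Two are of type $w$ and two are of type $w^\circ$.

**Lemma C.1.** *We have $\|w^\circ_{\pi,k}\|^2=\{2h/(1-2h)+o_p(1)\}\|w_{\pi,k}\|^2$. The four vectors on any cell have pairwise cosines $o_p(1)$.*

*Proof of Theorem 3.2.* Given the design, (C.1) is Gaussian. By Lemma C.1, its variance is $(1+o_p(1))v_\pi^2$, and the correlations between different permutations are $o_p(1)$. Its mean is $O_p(m^{-1/2})$. This is $o_p(v_\pi)$, because $\|w_{\pi,k}\|^2/m\to\infty$ in probability. The last fact follows from (B.1) for raw weights, and from Lemma B.2(ii) for normalized weights. ∎

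*Proof of Lemma C.1.* **Step 1: the design.** On a cell of size $N$, write $\mathbf D=(\mathbf 1,V,G)$. Let $\Pi$ project onto the orthogonal complement of the first two columns. The lower block of $(\mathbf D^\top\mathbf D)^{-1}$ is $(G^\top\Pi G)^{-1}$. This is inverse Wishart, with dimension $p-1$ and $N-2$ degrees of freedom, and $p/N\to2h<1$. By standard Wishart asymptotics, its norm is $O_p(1/m)$ and its trace converges to $2h/(1-2h)$.

Also $\|G\|=O_p(\sqrt m)$, and the Gram matrix of $(\mathbf 1,V)/\sqrt N$ has a nonsingular limit. With probability tending to one, therefore,

$$\|\mathbf D(z_1,z_2)\|\ge\sqrt m\,\max\{c\|z_2\|,\ c\|z_1\|-C\|z_2\|\}\qquad\text{for all }z_1\in\mathbb R^2,\ z_2\in\mathbb R^{p-1}.$$

It follows that

$$\|M\|=O_p(m^{-1/2}),\qquad \|M\|_F^2\xrightarrow{p}2h/(1-2h).\tag{C.2}$$

The second term in $w^\circ_{\pi,k}$ thus has norm $O_p(\sqrt m)=o_p(\|w_{\pi,k}\|)$, and may be dropped. What remains is linear in the weights, so it suffices to treat raw weights. Write $w=w_{\pi,k}$ and $l=\mathbf D_{c,k}^\top w$.

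**Step 2: removing five directions.** Let $\mathcal V\subset\mathbb R^{p+1}$ be spanned by the first two coordinate vectors and by $(0,0,e_j)$ for $j=1,2,3$. These five vectors are asymptotically orthonormal. Their inner products with $l$ are $\langle w,z\rangle$, for $z\in\{\mathbf 1,V,Ge_a,Ge_b,Ge_c\}$.

Each such $z$ has norm $O_p(\sqrt m)$. For $z\ne Ge_a$, Lemma B.2(ii) gives $\langle w,z\rangle=o_p(\sqrt m\|w\|)$. The vector $Ge_a$ has i.i.d. standard normal entries, so Hölder's inequality gives

$$|\langle w,Ge_a\rangle|\le\|w\|_1^{1/2}\|w\|^{1/2}\|Ge_a\|_4=o_p(\sqrt m\|w\|).$$

Given $S_a$, $V$ and $Ge_a$, the part of $G^\top w$ orthogonal to $e_a$ is Gaussian with covariance $\|w\|^2I_{p-2}$. The projection $l^\perp$ of $l$ onto $\mathcal V^\perp$ therefore satisfies

$$\|l-l^\perp\|=o_p(\sqrt m\|w\|),\qquad \|l^\perp\|^2=(1+o_p(1))\,p\|w\|^2.\tag{C.3}$$

By (C.2), we may replace $w^\circ_{\pi,k}$ by $M_{b,k}l^\perp$.

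**Step 3: rotation.** Given the three MLEs, the folds are independent. The law of each fold is invariant under orthogonal maps that fix $\beta$ and its own MLE. Let $O_1,O_2,O_3$ be independent Haar orthogonal maps of $\mathcal V^\perp$, extended by the identity on $\mathcal V$. Replacing every $\mathbf D_{j,k}$ by $\mathbf D_{j,k}O_j$ preserves the joint law of the data. It also leaves all MLEs and all weights unchanged.

After this replacement, the two vectors of type $w^\circ$ on $S_{b,k}$ become $MO_bO_c^\top l^\perp$ and $MO_bO_a^\top l'^\perp$. Here $M=M_{b,k}$, and $l'$ belongs to the permutation $(c,b,a)$. The maps $O_bO_c^\top$ and $O_bO_a^\top$ are independent and Haar distributed. So the two vectors equal $\|l^\perp\|Mf$ and $\|l'^\perp\|Mf'$, where $f,f'$ are uniform unit vectors in $\mathcal V^\perp$, independent of each other and of the data.

Given the data, $\|Mf\|^2$ has mean $\{\|M\|_F^2+O_p(1/m)\}/(p-4)$ and variance $O(\|M\|^4/p)$. With (C.2) and (C.3), this proves the first claim.

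For any $z$ independent of $f$, the conditional second moment of $\langle Mf,z\rangle$ is at most $\|M\|^2\|z\|^2/(p-4)$. Hence $Mf$ has cosine $O_p(m^{-1/2})$ with each of the other three vectors, and likewise for $Mf'$. Lemma B.2(i) handles the remaining pair. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.5

By (1.1) and (3.2), the assumption $\delta/\delta_n^{\rm c}\to\alpha$ implies

$$\sqrt{2L}/R_*\to\alpha.\tag{D.1}$$

For $0<\alpha<\infty$ this is a direct substitution. The cases $\alpha=0$ and $\alpha=\infty$ follow because the right-hand side of (3.2) is monotone for small $\delta$.

We need two lemmas. The first is the analogue, for the law of $W$, of the limit theorems in [1, 3].

**Lemma D.1.** *Let $\alpha>0$ and $j\in\{1,2\}$. Let $W_1,\dots,W_N$ be i.i.d. copies of $W$, with $N\sim m/2$.*

*(i) If $\alpha\ge j$, then $\sum_i(W_i/B_j)^j\xrightarrow{p}1$. If $\alpha>j$, then also $B_j^j\sim N\mathbb EW^j$.*

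*(ii) If $\alpha<j$, then $N\mathbb P(W>vB_0)\to v^{-\alpha}$ for all $v>0$, and*

$$\lim_{\epsilon\to0}\limsup_{m\to\infty}N\,\mathbb E[(W/B_0)^j;W\le\epsilon B_0]=0 .$$

*Proof.* Write $W=e^{R_*\eta}$, with $\eta$ as in Lemma A.1.

(i) Put $x=\log B_j/R_*$. Since $N\mathbb P(W>B_j)\le1+o(1)$, we have $x\ge(1-o(1))\sqrt{2L}$. So $\liminf x/R_*\ge\alpha$ by (D.1). Fix $0<\epsilon'<\epsilon\le1$. By Lemma A.1(ii), uniformly for $v\in[\epsilon',\epsilon]$,

$$\mathbb P(W>vB_j)\ge(\epsilon/v)^{j-o(1)}\,\mathbb P(W>\epsilon B_j).$$

The definition of $B_j$ now gives

$$1+o(1)=N\int_0^1jv^{j-1}\,\mathbb P(W>vB_j)\,dv\ge\{j\epsilon^j\log(\epsilon/\epsilon')-o(1)\}\,N\mathbb P(W>\epsilon B_j).$$

As $\epsilon'$ is arbitrary, $N\mathbb P(W>\epsilon B_j)\to0$. The sum $\sum_i\min\{(W_i/B_j)^j,1\}$ thus has mean $1+o(1)$ and variance at most $\epsilon^j+o(1)$, for every $\epsilon$. The truncation is inactive with probability tending to one. This proves the first claim.

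If $\alpha>j$, the hazard rate of $\eta$ beyond $x$ is at least $j'R_*$ for some $j'>j$. Hence $\mathbb E[(W/B_j)^j;W>B_j]\lesssim\mathbb P(W>B_j)=o(1/N)$, which proves the second claim.

(ii) Now $\log B_0/R_*\sim\sqrt{2L}$. Lemma A.1(ii) and (D.1) give $N\mathbb P(W>vB_0)\to v^{-\alpha}$. They also give the bound $2v^{-\alpha-o(1)}$, uniformly for $v\le1$. Integrating this bound against $jv^{j-1}$ on $(0,\epsilon)$ completes the proof. ∎

Suppose $\alpha>0$. Then $R_*=O(\sqrt L)$, and $\delta\ge1/L$ for large $m$. Theorem 3.1 gives $|\hat s_a-s_*|+|\hat r_a-r_*|=O_p(m^{-1/5})$. Hence, uniformly over $i\notin S_a$,

$$w_i^a-1=(1+o_p(1))W_i^a,\qquad W_i^a:=\exp(-s_*V_i-r_*G_i^\top e_a).\tag{D.2}$$

For a fixed $a$ and a fixed cell outside $S_a$, the $W_i^a$ are i.i.d. copies of $W$.

**Lemma D.2.** *Let $0<\alpha<2$. The twelve point processes $\{W_i^a/B_0:i\in S_{c,k}\}$, indexed by $a\ne c$ and $k\in\{0,1\}$, converge jointly on $(0,\infty]$ to independent copies of $\{\Gamma_l^{-1/\alpha}\}$.*

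*Proof.* For each $c$, let $U_c$ be a Haar orthogonal matrix of $\mathbb R^{p-1}$ that fixes $e_c$, chosen independently across folds given the data. Rotating fold $c$ by $U_c$ preserves the law of the data and the MLEs. We may therefore replace $G_i^\top e_a$ by $G_i^\top U_ce_a$ for $i\in S_c$.

We realize $U_c$ as follows. Draw a uniform orthonormal pair $(f_{c,a},f_{c,b})$, independently of the data and across $c$. Apply the Gram–Schmidt procedure to $(e_c,e_a,e_b)$ and to $(e_c,f_{c,a},f_{c,b})$. The last two vectors of the second frame form a uniform orthonormal pair in $e_c^\perp$. So we can choose $U_c$ to map the first frame to the second.

Within each triple, all inner products are $O_p(m^{-1/2})$. Thus $U_ce_a-f_{c,a}$ is a combination of $e_c$, $f_{c,a}$ and $f_{c,b}$ with coefficients $O_p(m^{-1/2})$. The variables $\bar g_i^a=G_i^\top f_{c,a}$ are i.i.d. standard normal over all $(i,a)$, and independent of the $V_i$. Uniformly in $i\in S_c$,

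$$|G_i^\top U_ce_a-\bar g_i^a|=O_p(m^{-1/2})\,(|G_i^\top e_c|+\sqrt L).$$

Let $\mathcal I$ be the set of $i\in S_c$ with $|G_i^\top e_c|>\sqrt m/L$. Since $\sum_{i\in S_c}(G_i^\top e_c)^2=O_p(m)$, we have $|\mathcal I|=O_p(L^2)$. Outside $\mathcal I$, the difference above is $O_p(1/L)$. Replacing $G_i^\top U_ce_a$ by $\bar g_i^a$ then changes $W_i^a$ by a factor $1+o_p(1)$.

On $\mathcal I$, the difference is $O_p(1)$. The set $\mathcal I$ is a function of the data, and the conditional eighth moment of $\bar g_i^a$ given the data is at most $C\|G_i\|^8/p^4$. Hence $\max_{\mathcal I}|\bar g_i^a|=O_p(L^{1/4})$. Also $\max_i|V_i|\le(1+o_p(1))\sqrt{2L}$. On $\mathcal I$, both versions of $W_i^a$ are therefore at most

$$\exp\{(s_*+o_p(R_*))\sqrt{2L}\}=B_0^{\,t_\gamma/\omega+o_p(1)}=o_p(B_0).$$

It thus suffices to study $\bar W_i^a=\exp(-s_*V_i-r_*\bar g_i^a)$. For these variables the cells are independent, and within a cell the pairs $(\bar W_i^a,\bar W_i^b)$ are i.i.d. Moreover, $\log(\bar W_i^a\bar W_i^b)=(2\theta+o(1))R_*\eta$, with $\eta$ as in Lemma A.1. For each fixed $\epsilon>0$, this gives

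$$\mathbb P(\bar W_i^a>\epsilon B_0,\ \bar W_i^b>\epsilon B_0)\le m^{-1/\theta^2+o(1)}=o(1/m).$$

Together with Lemma D.1(ii), the Poisson limit theorem for i.i.d. arrays yields independent Poisson limits. ∎

*Proof of Theorem 3.3.* By Theorem 3.2 and (B.1),

$$2\log|\hat\Delta_{cf}-\Delta|=-L+(1+o_p(1))\Phi(2R_*)+O_p(1).$$

By (D.1), $\Phi(2R_*)/L$ tends to $4/\alpha^2$ if $\alpha\ge2$, and to $4/\alpha-1$ if $\alpha\le2$. This proves (i).

If $\alpha\ge2$, then (D.2) and Lemma D.1(i) give $v_\pi/\tau_n\xrightarrow{p}1$. Part (ii) follows from Theorem 3.2, and part (iii) from $B_2^2\sim\frac m2\mathbb EW^2$.

If $\alpha<2$, Lemma D.2 controls the large weights and Lemma D.1(ii) controls the rest. Jointly over $\pi$,

$$\frac{m^2(1-2h)\,v_\pi^2}{B_0^2}\xrightarrow{d}\sum_{k=0}^1\nu_k^2\sum_l\Gamma_{\pi,k,l}^{-2/\alpha},$$

where the twelve Poisson processes are independent. The convergence in Theorem 3.2 is conditional on the design. Hence $m\sqrt{1-2h}\,(\hat\Delta_\pi-\Delta)/B_0$ converges, jointly over $\pi$, to the square root of this limit times an independent standard normal. That product has the law of

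$$\sum_k\nu_k\sum_l\Gamma_{\pi,k,l}^{-1/\alpha}Z_{k,l}\overset d=(\nu_0^\alpha+\nu_1^\alpha)^{1/\alpha}\mathcal S_\alpha .$$

Finally, the average of six independent copies of $\mathcal S_{\bar\alpha}$ has the law of $6^{1/\bar\alpha-1}\mathcal S_{\bar\alpha}$. ∎

*Proof of Theorem 3.5.* Let $w_{\pi,k}$ denote the raw weights. For the normalized estimator, the variance in Theorem 3.2 is

$$\frac1{1-2\kappa}\sum_{k=0}^1\nu_k^2\,\frac{\|w_{\pi,k}\|^2}{\|w_{\pi,k}\|_1^2}.\tag{D.3}$$

By (B.1), its logarithm is $-L+\Phi(2R_*)-2\Phi(R_*)+o_p(L)$. The ratio $\Phi(R_*)/L$ tends to $1/\alpha^2$ if $\alpha\ge1$, and to $2/\alpha-1$ if $\alpha\le1$. This gives (i).

If $\alpha\ge1$, Lemma D.1(i) gives $\|w_{\pi,k}\|_1/B_1\xrightarrow{p}1$. Part (ii) then follows as in the preceding proof.

If $\alpha<1$, apply Lemma D.2, and Lemma D.1(ii) with both $j=1$ and $j=2$. The twelve ratios in (D.3) converge jointly to independent copies of

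$$\sum_l\Gamma_l^{-2/\alpha}\Big/\Big(\sum_l\Gamma_l^{-1/\alpha}\Big)^2 .$$

This is the conditional variance of $\mathcal M_k$ given its Poisson process. Part (iii) now follows from Theorem 3.2. ∎
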